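# Geometry of Privacy and Near-Optimal Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin and Kifer showed that, on a finite domain of $k$ inputs, every conic privacy definition admits an optimal algorithm with linearly independent rows, and so with at most $k$ outputs. Their theorem covers utility measures that are continuous, quasi-convex and monotone under post-processing. We strengthen it to a tradeoff between outputs and utility, and extend it to cones with finitely many additive budget constraints. For the same utility measures, $O(\kappa\eta^{-2}\log(2+\eta^2m/\kappa))$ outputs suffice to match every private algorithm whose output is erased with probability $\eta$. Privacy is not relaxed. Here $\kappa$ is a geometric capacity of the privacy definition, and $m$ measures the number of its constraints. For every such definition, some utility measure requires $(1-\eta)\kappa$ outputs. For pure local differential privacy and $\eta\le1/200$, the smaller of our bound and $k$ is optimal up to an absolute constant.

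## 1 Introduction

Designing a privacy-preserving algorithm begins with choosing what it may output. The number of outputs determines the length of a report and the size of the optimization problem to be solved. Because privacy definitions and utility measures vary between applications, bounds that hold for whole classes of them are especially useful.

Lin and Kifer [1, Theorems 4.4 and 4.5] proved such a bound. Suppose there are $k$ possible inputs, the privacy definition is conic, and utility satisfies three natural axioms. Then some optimal algorithm has linearly independent rows on the boundary of the privacy cone, and hence at most $k$ outputs. Later work described these rows for local and metric differential privacy [2], [3], [4]. The corresponding bound in information design, with $s$ additional expectation constraints, is $k+s$ [5], [6].

These bounds count dimensions, so they do not reflect how strong the privacy requirement is. For databases of $n$ bits, the conic bound is $2^n$ even when little may be revealed. Guarantees with fewer outputs are known for particular utility measures under local privacy [2], [7], [8]. General compression methods [9], [10], [11], [12] discard a constant fraction of the reports, approximate the output distribution, or enlarge the privacy parameter.

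We show that, on a finite domain, the number of outputs needed for near-optimal utility is governed by a *capacity* $\kappa$ of the privacy definition. Our main theorem has an accuracy parameter $\eta$. At $\eta=0$ it contains both theorems of [1]. For $\eta>0$ it keeps their structural conclusions and adds a bound in terms of $\kappa$. It also covers non-conic definitions given by finitely many additive budgets.

For branching utility measures, which are sums of one sublinear term per output, let $N(\eta)$ be the number of outputs needed to guarantee a fraction $1-\eta$ of the optimal gain in utility. We obtain the following bounds.

| Privacy definition | Dimension bound | $N(\eta)$ |
|---|---|---|
| $\epsilon$-differential privacy, $n$ records with $q$ values | $q^n$ | $\left(\frac{qe^\epsilon}{q-1+e^\epsilon}\right)^n$ within a factor $O(n\log q)$, for fixed $\eta$ |
| Local $(\epsilon,\delta)$-differential privacy, $\delta>0$ | $k^2$ | $\min\{k^2,\ k+\min(e^\epsilon-1,k)/\delta\}$ within a factor $O(\log k)$, for fixed $\eta$ |
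| Rényi differential privacy, $s$ ordered neighbor pairs | $k+s$ | between $(1-\eta)s$ and $k+s$ |
| Local $\epsilon$-differential privacy | $k$ | $\Theta\left(\min\{k,\ e^\epsilon\eta^{-2}\log(2+\eta^2ke^{-\epsilon})\}\right)$, for $\eta\le1/200$ |

The first line is an exponential improvement for fixed $q$ and $\epsilon$. The last line holds with absolute constants. It shows that the logarithm and the factor $\eta^{-2}$ in our theorem are both necessary, and that exact optimality can require $\Omega(k)$ outputs.

Section 2 fixes notation. Section 3 defines budgeted privacy definitions and their capacity. Section 4 proves the main theorem. Section 5 proves a converse for every budgeted definition and computes capacities. Section 6 determines the tradeoff for pure local differential privacy.

## 2 Notation and Terminology

We use the framework of [1]. The set $\mathbb I$ of inputs is finite, with $k=|\mathbb I|\ge2$. The all-ones vector is $\vec1$.

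A *sanitizing algorithm* $\mathfrak M$ is a randomized map from $\mathbb I$ to a countable set. The *row* of an output $\omega$ is the vector $r\in\mathbb R^k_{\ge0}$ with $r(D)=P(\mathfrak M(D)=\omega)$. An algorithm is thus a list of nonnegative rows with sum $\vec1$. Zero rows are ignored. The algorithm with a single output is denoted by $\bot$.

**Operator 2.1** ($\mathcal A\circ\mathfrak M$). *This algorithm applies the randomized post-processing $\mathcal A$ to the output of $\mathfrak M$.*

**Operator 2.2** ($\mathfrak M_1\oplus_p\mathfrak M_2$). *This algorithm selects $\mathfrak M_1$ with probability $p$ and $\mathfrak M_2$ otherwise, and publishes both the selection and its output. Iterating gives the* revealed mixture *of any finite family.*

**Operator 2.3** (Erasure). *For $0\le\eta<1$, let $\mathfrak M^\eta=\mathfrak M\oplus_{1-\eta}\bot$.*

A *privacy definition* $\mathfrak{Priv}$ is a set of sanitizing algorithms. A *utility measure* $\mu$ is a real function of sanitizing algorithms. A function is *sublinear* if it is subadditive, positively homogeneous, and zero at the origin. We write $x_+=\max(x,0)$, $x_-=(-x)_+$ and $\lambda=e^\epsilon$.

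## 3 Conic and Budgeted Privacy Definitions

A conic definition restricts each row separately. We also allow restrictions that accumulate over rows.

**Definition 3.1** (Privacy Cone [1]). *A privacy cone is a closed convex cone $C\subseteq\mathbb R^k_{\ge0}$ with $\vec1\in C$.*

**Definition 3.2** (Budgeted Privacy Definition). *Let $C$ be a privacy cone. Let $h_1,\dots,h_s:\mathbb R^k_{\ge0}\to[0,\infty]$ be sublinear and lower semicontinuous, with $h_i(\vec1)=0$. The associated budgeted definition consists of the algorithms whose rows $r_j$ satisfy*
$$r_j\in C\ \text{ for all } j,\qquad \sum_jh_i(r_j)\le1\ \text{ for all } i.$$
*It is* conic *if $s=0$. The* augmented row *of $r$ is $\hat r=(r,h_1(r),\dots,h_s(r))$.*

In information design these two kinds of constraint are called ex post and ex ante [6].

For the following examples, fix a symmetric neighbor relation on $\mathbb I$. A definition is *local* if all distinct inputs are neighbors.

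- $\epsilon$-differential privacy [13], with $\epsilon>0$, is conic. Its cone requires $r(x)\le\lambda r(y)$ for neighbors $x,y$.
- $(\epsilon,\delta)$-differential privacy, with $\epsilon\ge0$ and $0<\delta<1$, has $C=\mathbb R^k_{\ge0}$. It has one budget $h_{xy}(r)=(r(x)-\lambda r(y))_+/\delta$ for each ordered pair of neighbors.
- Rényi differential privacy [14], of order $1<\alpha<\infty$ and level $\epsilon>0$, has $C=\mathbb R^k_{\ge0}$ and budgets
$$h_{xy}(r)=\frac{r(x)^\alpha r(y)^{1-\alpha}-\alpha r(x)+(\alpha-1)r(y)}{e^{(\alpha-1)\epsilon}-1}.$$
When $r(y)=0$, the first term is $\infty$ if $r(x)>0$ and is $0$ otherwise.

Our geometric quantities come from the private algorithms with two outputs.

**Definition 3.3** (Row Body and Capacity). *The* row body *of $\mathfrak{Priv}$ is*
$$B=\{r:\ r\in C,\ \ \vec1-r\in C,\ \ h_i(r)+h_i(\vec1-r)\le1\text{ for all }i\}.$$
*The* load *of a vector is $\gamma(r)=\inf\{t>0:r/t\in B\}$. The* capacity *$\kappa$ is the supremum of $\sum_j\gamma(r_j)$ over algorithms in $\mathfrak{Priv}$ with finitely many rows $r_j$.*

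A row of small load is an output that could be made much more likely without violating privacy. The capacity plays the role that total sensitivity plays in the sampling method of Langberg and Schulman [15].

The set $B\subseteq[0,1]^k$ is compact and convex, contains $0$ and $\vec1$, and satisfies $B=\vec1-B$. Therefore
$$B-B=2B-\vec1. \tag{1}$$
Let $\|\cdot\|$ be the norm on $V=\operatorname{span}B$ with unit ball $B-B$. Then $\|\vec1\|=\gamma(\vec1)=1$, and so $\kappa\ge1$.

By subadditivity, any sum of distinct rows of a finite-range algorithm in $\mathfrak{Priv}$ lies in $B$. Since $h_i\le1$ on $B$ and $B\subseteq B-B$, each such row satisfies
$$h_i(r)\le\gamma(r),\qquad\|r\|\le\gamma(r)\le1. \tag{2}$$

**Definition 3.4** (Constraint Number). *A* test set *is a finite set $T\subseteq\mathbb R^k$ such that*
$$\max_{a\in T}|a\cdot z|\le\|z\|\le3\max_{a\in T}|a\cdot z|\qquad\text{for all }z\in V.$$
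*The* constraint number *is $m=s+|T|$, for a smallest test set $T$.*

Test sets always exist, since a $2/3$-net of the dual unit ball is one. Suppose a conic definition has $C=\{r:a_i\cdot r\ge0,\ 1\le i\le f\}$. By (1), its unit ball is given by $|a_i\cdot z|\le a_i\cdot\vec1$. Normalizing the $a_i$ with $a_i\cdot\vec1>0$ shows that $m\le f$.

## 4 Utility and the Number of Outputs

We make the same assumptions on utility as [1].

**Axiom 4.1** (Sufficiency [16]). *$\mu(\mathcal A\circ\mathfrak M)\le\mu(\mathfrak M)$.*

In particular, the names of the outputs do not affect utility.

**Axiom 4.2** (Continuity [16]). *$\mu$ is continuous in the metric*
$$d^*(\mathfrak M_1,\mathfrak M_2)=\max_{D}\sum_\omega|P(\mathfrak M_1(D)=\omega)-P(\mathfrak M_2(D)=\omega)|.$$

After its outputs are renamed, $\mathfrak M^\eta$ is within distance $2\eta$ of $\mathfrak M$. Hence $\mu(\mathfrak M^\eta)\to\mu(\mathfrak M)$ as $\eta\to0$.

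**Axiom 4.3** (Quasi-convexity [1]). *$\mu(\mathfrak M_1\oplus_p\mathfrak M_2)\le\max\{\mu(\mathfrak M_1),\mu(\mathfrak M_2)\}$.*

Axioms 4.1 and 4.3 have a consequence that we use twice. If an algorithm is a post-processing of a finite revealed mixture, then some component of the mixture is at least as useful as that algorithm. We will construct mixtures whose components have few outputs, using a result from discrepancy theory.

**Lemma 4.4** (Lovett and Meka [17, Theorem 4]). *Let $v_0,\dots,v_\ell\in\mathbb R^p$, and let $c_0,\dots,c_\ell\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le p/16$. Then some $x\in[-1,1]^p$ has at least $p/2$ coordinates in $\{-1,1\}$ and satisfies $|x\cdot v_i|\le c_i\|v_i\|_2$ for all $i$.*

In [17] the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

Repeated partial coloring is an established way to sparsify sums; see Reis and Rothvoss [18]. Saunderson [19] studies sparsification in the order defined by a cone. We need a version that preserves the expected weight of every term, because the utility measure is arbitrary.

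**Lemma 4.5.** *Let $\kappa\ge1$ and $0<\tau\le1$. Let $A=(a_{ij})$ be a nonnegative $\ell\times n$ matrix whose row sums are at most $1$ and whose column maxima sum to at most $\kappa$. There is a random vector $w\in\mathbb R^n_{\ge0}$, taking finitely many values, such that $\mathbb Ew=\vec1$ and, always,*
$$\|A(w-\vec1)\|_\infty\le\tau,\qquad|\operatorname{supp}w|\le N_0:=160^2\,\frac{\kappa}{\tau^2}\ln\Big(2+\frac{\tau^2\ell}{\kappa}\Big).$$

*Proof:* Let $\gamma_j=\max_ia_{ij}$ and start from $w=\vec1$. While the support size $u$ exceeds $N_0$, we perform the round below. We maintain the invariants $\sum_jw_j\gamma_j\le\kappa$ and $\|A(w-\vec1)\|_\infty\le\tau$.

*Step 1: One round.* Put $p=\lfloor u/4\rfloor$, so that $p\ge\max(32,u/5)$. Choose the $2p$ indices in the support with the smallest values of $w_j\gamma_j$. At least $u/2$ indices remain, so each chosen value is at most $2\kappa/u$.

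Group the chosen indices into pairs $(j_l,j'_l)$, $1\le l\le p$. For $1\le i\le\ell$, set
$$v_i(l)=w_{j_l}a_{ij_l}-w_{j'_l}a_{ij'_l},\qquad v_0(l)=w_{j_l}\gamma_{j_l}-w_{j'_l}\gamma_{j'_l}.$$
By nonnegativity and the invariants,
$$\|v_i\|_2^2\le\sum_{j\text{ chosen}}(w_ja_{ij})^2\le\frac{2\kappa}{u}(Aw)_i\le\frac{4\kappa}u.$$
Take $c_0=0$ and $c_i=4\sqrt{\ln(2+160\ell/u)}$ for $i\ge1$. Then $\sum_ie^{-c_i^2/16}\le1+u/160\le p/16$. Lemma 4.4 gives $x$ with $x\cdot v_0=0$ and
$$|x\cdot v_i|\le E(u):=8\sqrt{\frac\kappa u\ln\Big(2+\frac{160\ell}u\Big)}.$$

Draw one fair sign $\sigma$. For every $l$, multiply $w_{j_l}$ by $1+\sigma x_l$ and $w_{j'_l}$ by $1-\sigma x_l$. This preserves nonnegativity, the conditional mean of $w$, and the sum $\sum_jw_j\gamma_j$. Each coordinate of $Aw$ changes by at most $E(u)$. Every pair with $|x_l|=1$ loses an index, whatever the sign. The new support therefore has size at most $u-p/2\le0.9u$.

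*Step 2: Accumulated error.* For $u\ge N_0$ we have $E(u)\le E(N_0)\sqrt{N_0/u}$. The support sizes at which rounds are performed exceed $N_0$ and decrease geometrically. After any number of rounds, the total error is thus at most
$$E(N_0)\sum_{t\ge0}0.9^{t/2}\le20E(N_0)\le\tau.$$
The last inequality uses $160\ell/N_0\le\tau^2\ell/\kappa$. So the invariants persist, and the process stops within $n$ rounds. □

We can now state the main result.

**Theorem 4.6.** *There is an absolute constant $K$ with the following property. Let $\mathbb I$ be finite, and let $\mathfrak{Priv}$ be budgeted, with capacity $\kappa$ and constraint number $m$. Let $\mu$ satisfy Axioms 4.1, 4.2 and 4.3, and let $0\le\eta<1$. Then there is $\mathfrak M^*\in\mathfrak{Priv}$ such that:*

*(i) $\mu(\mathfrak M^*)\ge\mu(\mathfrak M^\eta)$ for every $\mathfrak M\in\mathfrak{Priv}$.*

*(ii) The augmented rows of $\mathfrak M^*$ are linearly independent.*

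*(iii) If $\eta>0$, the number of outputs of $\mathfrak M^*$ is at most*
$$K\,\frac{\kappa}{\eta^2}\,\ln\Big(2+\frac{\eta^2m}{\kappa}\Big).$$

*(iv) If $\mathfrak{Priv}$ is conic, the rows are linearly independent and lie on the boundary of $C$. All but at most one lie on extreme rays of $C$.*

*Proof:* There are four steps. The first two adapt the arguments of [1], with rows augmented as in [5], [6].

*Step 1: Linear independence.* Let $\mathfrak M\in\mathfrak{Priv}$ have nonzero rows $r_1,\dots,r_n$. Consider the polytope
$$\Big\{w\in\mathbb R^n_{\ge0}:\ \sum_jw_j\hat r_j=\sum_j\hat r_j\Big\}.$$
Each of its points defines an algorithm in $\mathfrak{Priv}$ with rows $w_jr_j$. At a vertex, the vectors $\hat r_j$ with $w_j>0$ are linearly independent.

The point $\vec1$ is an average of vertices, so $\mathfrak M$ is a post-processing of a revealed mixture of vertex algorithms. One of these is at least as useful as $\mathfrak M$. Thus (ii) can be enforced, with no loss of utility, by rescaling and deleting rows.

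A vertex algorithm has at most $k+s$ rows, each of load at most $1$. The same average therefore shows that $\kappa\le k+s<\infty$.

*Step 2: An optimal algorithm to compare with.* The measure $\mu^\eta(\mathfrak M)=\mu(\mathfrak M^\eta)$ inherits sufficiency and continuity. It is quasi-convex because $(\mathfrak M_1\oplus_p\mathfrak M_2)^\eta$ is a post-processing of $\mathfrak M_1^\eta\oplus_p\mathfrak M_2^\eta$.

Given an algorithm in $\mathfrak{Priv}$ with infinite range, merge all rows after the $n$th. The result is private, since $C$ is closed and each $h_i$ is subadditive and lower semicontinuous. It converges to the original algorithm in $d^*$ because $\mathbb I$ is finite.

By continuity and Step 1, the supremum of $\mu^\eta$ over $\mathfrak{Priv}$ equals its supremum over private algorithms with outputs in $\{1,\dots,k+s\}$. These form a compact set, so there is a finite-range maximizer $\mathfrak M_0$.

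In the conic case, split every row of $\mathfrak M_0$ into finitely many vectors on extreme rays of $C$. This is possible because $C$ is closed and pointed. By sufficiency the result is still a maximizer, and we call it $\mathfrak M_0$. Extreme rays lie on the boundary because $k\ge2$.

If $\eta=0$, Step 1 now completes the proof. From here on, assume $\eta>0$.

*Step 3: Private algorithms with few outputs.* Let $r_1,\dots,r_n$ be the rows of $\mathfrak M_0$, and let $T$ be a smallest test set. Form the matrix $A$ whose $j$th column lists
$$h_i(r_j)\quad(1\le i\le s),\qquad(a\cdot r_j)_+\ \text{ and }\ (a\cdot r_j)_-\quad(a\in T).$$
It has at most $2m$ rows. By (2), its column maxima sum to at most $\kappa$.

Its row sums are at most $1$. For the $h_i$ this is the privacy constraint. Each other row sum equals $|a\cdot b|$, where $b\in B$ is a sum of some of the $r_j$.

Apply Lemma 4.5 with $\tau=\eta/13$. Fix a value of $w$ and put $Z=\sum_jw_jr_j\in V$. Then $|a\cdot(Z-\vec1)|\le2\tau$ for all $a\in T$, and so $\|Z-\vec1\|\le6\tau$. By (1), there is $b\in B$ with
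$$\vec1-Z=6\tau(2b-\vec1).$$
Let $t_w=1/(1+13\tau)$. Define $\mathfrak M_w$ to have the rows $t_ww_jr_j$ and one additional row
$$\rho=\vec1-t_wZ=t_w(7\tau\vec1+12\tau b).$$
All these rows lie in $C$. Since $h_i(\vec1)=0$ and $h_i(b)\le1$,
$$\sum_jh_i(t_ww_jr_j)+h_i(\rho)\le t_w(1+\tau)+12\tau t_w=1.$$
Hence $\mathfrak M_w\in\mathfrak{Priv}$ for every value of $w$. It has at most $N_0+1$ outputs, which is within the bound (iii) for $K=5\cdot10^6$.

In the conic case, increase $t_w$ to the largest value for which $\rho=\vec1-t_wZ$ lies in $C$. This value is finite, because $Z$ is nonnegative and $\|Z-\vec1\|<1$ forces $Z\ne0$. The algorithm remains private, and $\rho$ is now on the boundary of $C$. In both cases $t_w\ge1/(1+\eta)\ge1-\eta$.

*Step 4: Utility.* Take the revealed mixture of the $\mathfrak M_w$ under the law of $w$, and post-process it as follows. On seeing $w$ and an output $j\le n$, report $j$ with probability $(1-\eta)/t_w$. In every other case, report an erasure.

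The row of report $j$ is $(1-\eta)\mathbb E[w_j]\,r_j=(1-\eta)r_j$. The result is therefore exactly $\mathfrak M_0^\eta$, up to the names of its outputs. So some $w$ satisfies $\mu(\mathfrak M_w)\ge\mu(\mathfrak M_0^\eta)$.

Apply Step 1 to this $\mathfrak M_w$ to obtain $\mathfrak M^*$. Property (i) follows from the choice of $\mathfrak M_0$, and (ii) from Step 1. Since that step only rescales and deletes rows, (iii) and (iv) hold as well. □

For $s=0$ and $\eta=0$ this recovers Theorems 4.4 and 4.5 of [1]. For non-conic definitions the augmentation in (ii) cannot be dropped, as the $(\epsilon,\delta)$ example in [1] shows. We have not optimized $K$.

## 5 Geometric View of the Number of Outputs

In this section we show that capacity is also a lower bound, for every budgeted definition.

Following [1], [16], a *branching measure* is a utility measure that satisfies the three axioms and has the form
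$$\mu(\mathfrak M)=\sum_jf(r_j)$$
with $f$ sublinear. Our lower bounds use only functions $f$ that are maxima of finitely many linear functions. Such an $f$ is sublinear and Lipschitz, so the axioms hold. These measures are the values of Bayesian decision problems with finitely many actions.

**Definition 5.1** (Output Complexity). *For $0<\eta<1$, let $N(\eta)$ be the least $N$ with the following property. For every branching measure $\mu$, some $\mathfrak M^*\in\mathfrak{Priv}$ with at most $N$ outputs satisfies*
$$\mu(\mathfrak M^*)-\mu(\bot)\ge(1-\eta)\max_{\mathfrak M\in\mathfrak{Priv}}\big(\mu(\mathfrak M)-\mu(\bot)\big).$$

**Theorem 5.2.** *For every budgeted definition on a finite domain and every $0<\eta<1$,*
$$(1-\eta)\kappa\ \le\ N(\eta)\ \le\ \min\Big\{k+s,\ K\frac\kappa{\eta^2}\ln\Big(2+\frac{\eta^2m}\kappa\Big)\Big\}.$$

*Proof:* A branching measure satisfies $\mu(\mathfrak M^\eta)=(1-\eta)\mu(\mathfrak M)+\eta\mu(\bot)$. The upper bound is thus Theorem 4.6.

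For the lower bound, fix $\zeta>0$ and $\mathfrak M\in\mathfrak{Priv}$ with rows $r_1,\dots,r_n$. By the bipolar theorem,
$$\gamma(r)=\sup\{a\cdot r:\ a\cdot b\le1\text{ for all }b\in B\}.$$
Choose such vectors $a_j$ with $\sum_ja_j\cdot r_j\ge\sum_j\gamma(r_j)-\zeta$. Let $\mu$ be the branching measure of $f(x)=\max\{0,a_1\cdot x,\dots,a_n\cdot x\}$.

Since $f\le1$ on $B$, a private algorithm with $N$ outputs has utility at most $N$. Since $\mu(\bot)\ge0$,
$$N(\eta)\ge(1-\eta)\mu(\mathfrak M)\ge(1-\eta)\Big(\sum_j\gamma(r_j)-\zeta\Big).$$
Let $\zeta\to0$ and take the supremum over $\mathfrak M$. □

We next compute the capacity of the examples in Section 3. For pure differential privacy it is essentially a familiar quantity. Let $\Lambda$ be the supremum of $\sum_j\|r_j\|_\infty$ over finite-range private algorithms. Its logarithm is the largest min-entropy leakage that the definition permits. The formula for $\Lambda$ below is due to Alvim et al. [20].

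**Theorem 5.3.** *For $\epsilon$-differential privacy with any neighbor relation on $k$ inputs, $\Lambda\le\kappa\le2\Lambda$ and*
$$(1-\eta)\Lambda\le N(\eta)\le2K\Lambda\,\eta^{-2}\ln(2+k^2).$$
*For $n$ records with $q$ values each, where neighbors differ in one record, $\Lambda=(q\lambda/(q-1+\lambda))^n$.*

*Proof:* Let $e_x$ be the coordinate vectors. For $x,y$ equal or neighboring, put
$$a_{xy}=\frac{\lambda e_x-e_y}{\lambda-1}. \tag{3}$$
Note that $a_{xx}=e_x$ and $a_{xy}\cdot\vec1=1$. The inequalities $a_{xy}\cdot r\ge0$ define $C$. Hence $m\le k^2$, and $\gamma(r)=\max_{x,y}a_{xy}\cdot r$ for $r\in C$. Using $r(y)\ge r(x)/\lambda$, we get
$$\|r\|_\infty\le\gamma(r)\le(1+1/\lambda)\|r\|_\infty.$$
This bounds $\kappa$, and Theorem 5.2 gives the bounds on $N(\eta)$.

For databases, the entries of a private row $r$ sum to at least $\|r\|_\infty(1+(q-1)/\lambda)^n$. The entries of all rows sum to $q^n$. This gives the upper bound on $\Lambda$, and independent randomized response on each record attains it. □

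For example, take $n$ binary records, $\epsilon=0.1$ and fixed $\eta$. Then $O(1.05^n\,n)$ outputs suffice, whereas the dimension bound is $2^n$.

**Theorem 5.4.** *For local $(\epsilon,\delta)$-differential privacy with $\epsilon\ge0$ and $0<\delta<1$, put*
$$Q=\min\Big\{k^2,\ k+\frac{\min(\lambda-1,k)}\delta\Big\}.$$
*Then $Q/5\le\kappa\le4Q$ and*
$$(1-\eta)Q/5\le N(\eta)\le4KQ\,\eta^{-2}\ln(2+2k^2).$$

*Proof:* Let $\ell_{xy}(r)=r(x)-\lambda r(y)$. The numbers $\ell_{xy}(r)$ and $\ell_{xy}(\vec1-r)$ sum to $1-\lambda\le0$, so at most one is positive. Therefore
$$B=\{r\in[0,1]^k:\ -(\lambda-1+\delta)\le\ell_{xy}(r)\le\delta\ \text{ for all }x\ne y\}.$$
These $k^2$ two-sided inequalities are symmetric about $\vec1/2$, so they provide a test set. Thus $m\le2k^2$. By Theorem 5.2, it remains to bound $\kappa$.

*Step 1: Upper bound.* Let $P(r)=\max_{x\ne y}(\ell_{xy}(r))_+$. The identity $-\ell_{xy}(r)=\ell_{yx}(r)+(\lambda-1)(r(x)+r(y))$ and the description of $B$ give
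$$\gamma(r)\le P(r)/\delta+2\|r\|_\infty.$$
For a private algorithm with rows $r_j$, we have
$$\sum_jP(r_j)\le\sum_j\|r_j\|_\infty\le k,\qquad\sum_jP(r_j)\le k^2\delta.$$
For a third bound, fix an input $z$. Since $\ell_{xy}(r)=\ell_{xz}(r)+\ell_{zy}(r)+(\lambda-1)r(z)$ and $\ell_{zz}(r)\le0$,
$$P(r)\le\sum_{x\ne z}(\ell_{xz}(r))_++\sum_{y\ne z}(\ell_{zy}(r))_++(\lambda-1)r(z).$$
Summing over rows gives $\sum_jP(r_j)\le2k\delta+\lambda-1$. Hence
$$\kappa\le2k+\min\{k/\delta,\ k^2,\ 2k+(\lambda-1)/\delta\}\le4Q.$$

*Step 2: Lower bound.* The rows $\delta e_x$ for $x\in\mathbb I$, together with $(1-\delta)\vec1$, form a private algorithm. By (2), $\kappa\ge k$.

Put $\beta=\min(\lambda-1,k)$ and $\Delta=\min\{k-1,\lfloor\beta/(2k\delta)\rfloor\}$. Suppose that $\Delta\ge1$, and identify $\mathbb I$ with $\mathbb Z_k$. Let $\theta=\delta/(\lambda-1)$. For each pair $(x,y)$ with $y-x\in\{1,\dots,\Delta\}$, take the row equal to $\lambda\theta$ at $x$, to $\theta/\lambda$ at $y$, and to $\theta$ elsewhere.

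These $k\Delta$ rows sum to a constant vector with entries at most $\theta\Delta(k+\lambda-1)\le2k\delta\Delta/\beta\le1$. Complete them with a constant row. The row of $(x,y)$ has $h_{xy}=1$ and uses no other budget. So the algorithm is private, and $\kappa\ge k\Delta$.

In all cases, $\kappa\ge k(\Delta+1)/2\ge\frac14\min\{k^2,\beta/\delta\}$. Thus $Q\le k+\min\{k^2,\beta/\delta\}\le5\kappa$. □

For Rényi privacy, in contrast, the capacity shows that the dimension bound is nearly the right answer.

**Theorem 5.5.** *For Rényi differential privacy with $1<\alpha<\infty$, $\epsilon>0$ and $s$ ordered neighbor pairs, $(1-\eta)s\le N(\eta)\le k+s$.*

*Proof:* It suffices to show that $\kappa\ge s$. Fix $0<c<1$ and a large $R$, and let $\theta=c(e^{(\alpha-1)\epsilon}-1)R^{-2\alpha}$. For each ordered pair $(x,y)$ of neighbors, take the row equal to $\theta R^2$ at $x$, to $\theta$ at $y$, and to $\theta R$ elsewhere.

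As $R\to\infty$, this row tends to zero and its $h_{xy}$ value tends to $c$. Its other budget values are $O(R^{1-\alpha})$. The row that completes the algorithm tends to $\vec1$, so its budget values tend to zero. The algorithm is therefore private for large $R$, and (2) gives $\kappa\ge cs$. Let $c\to1$. □

## 6 Output/Utility Tradeoff Geometry

The two sides of Theorem 5.2 differ by a logarithm and a factor $\eta^{-2}$. We show that both are needed, already for a standard conic definition.

Klein and Young [21] proved related lower bounds for sparse solutions of packing problems. Our construction uses a small family of sign vectors that detects every uneven weighting. The first step of the next proof is a standard embedding argument of Kashin type [22].

**Lemma 6.1.** *Let $b,t$ be positive even integers. There is a set $H\subseteq\{-1,1\}^{tb}$ of at most $101\,b\,2^t$ zero-sum vectors, closed under negation, such that every $w\in\mathbb R^{tb}$ with mean $\bar w$ satisfies*
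$$\max_{\xi\in H}\xi\cdot w\ge\frac{\|w-\bar w\vec1\|_1}{10\sqrt b}.$$

*Proof:* *Step 1: One block.* Let $\xi$ be uniform among the zero-sum vectors in $\{-1,1\}^b$. Let $v$ be a zero-sum Euclidean unit vector, and put $X=\xi\cdot v$. Then $\mathbb EX^2=b/(b-1)\ge1$.

We may generate $\xi$ by choosing a uniform perfect matching and giving each pair opposite random signs. Given the matching, $X$ is a Rademacher sum with variance $S=\sum_{\{i,j\}}(v_i-v_j)^2\le2$, where the sum is over matched pairs. Hence
$$\mathbb EX^4\le3\,\mathbb ES^2\le6\,\mathbb EX^2.$$
By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge1/\sqrt6>2/5$.

Take $J=100b$ independent copies $\xi_1,\dots,\xi_J$ and independent fair signs $\sigma_a$. The contraction inequality [23, Chapter 4] gives $\mathbb E\sup_v\sum_a\sigma_a|\xi_a\cdot v|\le\mathbb E\sup_v\sum_a\sigma_a\,\xi_a\cdot v$. With symmetrization, this yields
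$$\mathbb E\sup_v\Big(\mathbb E|\xi\cdot v|-\frac1J\sum_a|\xi_a\cdot v|\Big)\le\frac2J\,\mathbb E\Big\|\sum_a\sigma_a\xi_a\Big\|_2\le2\sqrt{b/J}=\frac15.$$
We can therefore fix $\xi_1,\dots,\xi_J$ so that every zero-sum $v\in\mathbb R^b$ satisfies
$$\frac1J\sum_a|\xi_a\cdot v|\ge\frac{\|v\|_2}5\ge\frac{\|v\|_1}{5\sqrt b}. \tag{4}$$

*Step 2: Many blocks.* Let $H$ contain two kinds of vectors:

- $(\sigma_1\xi_a,\dots,\sigma_t\xi_a)$, for $a\le J$ and $\sigma\in\{-1,1\}^t$;
- $(\sigma_1\vec1,\dots,\sigma_t\vec1)$, for zero-sum $\sigma\in\{-1,1\}^t$.

Write $w-\bar w\vec1=y+z$, where $y$ is constant on each block and $z$ has sum zero on each block.

For the first kind, $\xi\cdot w=\xi\cdot z$. Optimize the signs and average (4) over $a$. Some such vector then achieves at least $\|z\|_1/(5\sqrt b)$.

For the second kind, $\xi\cdot w=\xi\cdot y$. Put plus signs on the $t/2$ blocks where $y$ is largest. This achieves $\|y-c\vec1\|_1$, where $c$ is a median of $y$. Since $y$ has sum zero, $\|c\vec1\|_1\le\|y-c\vec1\|_1$. The value achieved is thus at least $\|y\|_1/2$.

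The larger of these two values is at least $\|y+z\|_1/(10\sqrt b)$. □

**Lemma 6.2.** *Let $G\le\lambda$ be a positive integer, and let $b,t$ be positive even integers. Suppose $k\ge101\,Gb\,2^t$ and $0<\eta<1/(64\sqrt b)$. Then local $\epsilon$-differential privacy has $N(\eta)>Gtb/4$.*

*Proof:* Put $n=Gtb$ and $d=tb/2$, and take $H$ from Lemma 6.1.

*Step 1: An algorithm.* Index $n$ outputs by pairs $j=(g,l)$ with $g\le G$ and $l\le tb$. We call $g$ the group of $j$. Assign to each input a type $(g,\xi)\in\{1,\dots,G\}\times H$, using every type. Let $\pi$ be a distribution on $\mathbb I$ under which the type is uniform.

For an input $D$ of type $(g,\xi)$, let $S_D=\{(g,l):\xi_l=1\}$, a set of size $d$. Define
$$r_j(D)=\theta\big(1+(\lambda-1)\mathbf 1[j\in S_D]\big),\qquad\theta=\frac1{n+(\lambda-1)d}.$$
These rows form a private algorithm. Because $H=-H$, each row takes both values $\theta$ and $\lambda\theta$, and $\pi\cdot r_j=1/n$.

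The rows are distinct, and hence pairwise nonproportional. For different groups this is immediate. Within a group it follows by applying Lemma 6.1 to a difference of two coordinate vectors.

*Step 2: Utility measures.* Let
$$\phi_j(x)=\sum_{D:\,j\in S_D}\ \sum_{D':\,j\notin S_{D'}}\big(\lambda x(D')-x(D)\big).$$
On $C$, this linear function is nonnegative and vanishes exactly on the multiples of $r_j$. For $R>0$, let $\mu_R$ be the branching measure of
$$f_R(x)=\max\big\{0,\ \max_j\,(\pi\cdot x-R\,\phi_j(x))\big\}.$$
The algorithm of Step 1 has utility $1$, and $\mu_R(\bot)=0$ for large $R$.

Suppose that $N(\eta)\le n/4$. For every large $R$ there is then a private matrix with $n/4$ rows, some possibly zero, whose utility is at least $1-\eta$. Take a limit of these matrices along a sequence $R\to\infty$.

If a limit row is not a multiple of any $r_j$, the corresponding rows eventually contribute zero utility. Every other row contributes at most its inner product with $\pi$. Collecting the limit rows gives $w\in\mathbb R^n_{\ge0}$ with
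$$|\operatorname{supp}w|\le\frac n4,\qquad W:=\frac1n\sum_jw_j\ge1-\eta,\qquad\rho:=\vec1-\sum_jw_jr_j\in C.$$

*Step 3: A contradiction.* We have $\pi\cdot\rho=1-W$. Since $\rho\in C$, it follows that $\rho(D)\ge(1-W)/\lambda$ for every $D$. Direct calculation gives
$$\rho(D)=1-W-\theta(\lambda-1)\Big(\sum_{j\in S_D}w_j-dW\Big).$$
Combining these, and using $n=2Gd\le2\lambda d$, we get
$$\sum_{j\in S_D}w_j-dW\le\frac\eta{\lambda\theta}\le3\eta d.$$
Let $w_g\in\mathbb R^{2d}$ be the weights in group $g$, and let $W_g$ be their mean. For $D$ of type $(g,\xi)$, the sum on the left equals $dW_g+\xi\cdot w_g/2$. Hence
$$W_g+\frac1{2d}\max_{\xi\in H}\xi\cdot w_g\le W+3\eta\qquad\text{for all }g. \tag{5}$$
In particular, every $W_g$ is at most $W+3\eta$.

At least half of the groups have at most $d$ nonzero weights. The $W_g$ average to $W$, so one of these groups has $W_g\ge W-3\eta\ge1-4\eta$. This group has at least $d$ zero weights, and so $\|w_g-W_g\vec1\|_1\ge2dW_g$.

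Lemma 6.1 and (5) now give $W_g/(10\sqrt b)\le6\eta$. Therefore $1\le4\eta+60\sqrt b\,\eta\le64\sqrt b\,\eta$, contrary to the hypothesis. □

**Theorem 6.3.** *For local $\epsilon$-differential privacy with $\epsilon>0$, $k\ge2$ and $0<\eta\le1/200$,*
$$N(\eta)=\Theta\left(\min\Big\{k,\ \frac{e^\epsilon}{\eta^2}\ln\Big(2+\frac{\eta^2k}{e^\epsilon}\Big)\Big\}\right).$$
*The implied constants are absolute.*

*Proof:* Theorem 5.3, for one record, gives $\min(k,\lambda)/2\le\kappa\le2\lambda$.

*Step 1: Upper bound.* The vectors (3) satisfy $\|v\|=\max_{x,y}|a_{xy}\cdot v|$. For a fixed input $z$, we have $a_{xy}=a_{xz}+a_{zy}-a_{zz}$. So the vectors $a_{xz}$ and $a_{zy}$ form a test set, and $m\le2k$. The function $\kappa\mapsto\kappa\ln(2+c/\kappa)$ is increasing for $c>0$. Theorem 5.2 now gives the upper bound.

*Step 2: Lower bound.* Put $G=\lfloor\lambda\rfloor\ge\lambda/2$. Let $b_0$ be the largest even integer not exceeding $(100\eta)^{-2}$. Then $b_0\ge(100\eta)^{-2}/2\ge2$ and $64\sqrt{b_0}\,\eta<1$. There are three cases.

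- If $k<808G$, then $N(\eta)\ge(1-\eta)\kappa=\Omega(k)$.
- If $808G\le k<404Gb_0$, take $t=2$ and the largest even $b\le k/(404G)$. Lemma 6.2 gives $N(\eta)>Gb/2\ge k/1616$.
- If $k\ge404Gb_0$, take $b=b_0$ and the largest even $t$ with $2^t\le k/(101Gb_0)$. Then $t\ge2$ and $2^{t+2}\ge\eta^2k/\lambda$, so $\ln(2+\eta^2k/\lambda)\le2t$. Lemma 6.2 gives
$$N(\eta)>Gtb_0/4=\Omega\big(\lambda\eta^{-2}\ln(2+\eta^2k/\lambda)\big).$$

In each case $N(\eta)$ is at least a constant times the stated minimum. □
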